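# Class-based Invariants Are Algebraic: The Structure of the Reachability Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** No non-constant function of a single image is invariant to viewpoint for all 3D point sets, but invariants exist for restricted classes. We determine what form they can take. Our results concern arbitrary smooth finite-dimensional classes, near regular objects and viewing conditions, which form an open dense set. No regularity is required of the recognition function. Suppose that the image depends rationally on the viewing parameters, as it does for weak perspective, perspective, and unshadowed Lambertian shading. We prove that the images to which the complete invariant gives one name lie on an irreducible algebraic variety of the same dimension. The class itself need not be algebraic, or even analytic.

For $n$ labelled points under weak perspective, and a class defined by $c$ constraints, the degree of this variety is at most $(4c+8)^{14c+18}$. The bound depends neither on $n$ nor on the form of the constraints, and degrees as large as $c^{(1/2-o(1))c}$ occur. Such a class has at most $2c$ independent invariants, with equality only for families of affine dependencies among the points. Finally, we find all classes with a single constraint that admit an invariant. Under weak perspective they are the two-parameter families of affine dependencies, and under perspective there are none.

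**Keywords:** object recognition, invariance, reachability, non-accidental properties

## 1. Introduction

A system that has seen an object once must often recognize it from another viewpoint or under another illumination. One way to do so is to compute from the image a quantity that does not change with the viewing conditions. For unrestricted objects no such quantity exists. For restricted classes many are known, each found by an argument particular to its class. In this paper we study all smooth classes at once, and ask where their invariants come from.

### 1.1. Invariants and non-accidental properties

Four coplanar points satisfy an *affine dependency*: $\sum a_i\mathbf p_i=0$ with $\sum a_i=0$. The same relation holds in all their weak perspective images, so the ratios of the coefficients are invariants. Each value of these invariants singles out an algebraic set of images, which contains every image of the corresponding objects.

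A special property that holds in all the images of an object is called *non-accidental* (Lowe, 1987; Jacobs, 1992). Any family of mutually exclusive non-accidental properties defines an invariant, and in the familiar examples these properties are algebraic. One might expect this to reflect only the algebraic way in which the familiar classes were defined. We show that it is forced by the imaging process.

### 1.2. The goal of this paper

Moses and Ullman (1998) distinguished universal, class-based, and model-based recognition. They showed that what a consistent function can discriminate is determined by the *reachability partition*, in which objects that share an image are placed together. They computed this partition for particular classes, and proposed the identification of large classes that admit consistent functions as a problem for further study.

Our goal is to describe the partition for a general class. We ask what its parts look like, how complicated they can be, and how many invariants a given number of constraints can provide.

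Our description is local in the object and the viewing condition. Its limitations therefore apply to any function that is consistent on all views, or on all views outside a closed nowhere dense exceptional set. The invariants that it provides may require a restricted range of objects and views. Throughout, correspondence is given and consistency is exact.

### 1.3. Previous results and summary of our results

The non-existence of universal invariants is due to Burns, Weiss and Riseman (1992), Clemens and Jacobs (1991), and Moses and Ullman (1992). Invariants for planar, symmetric, polyhedral and other classes are reviewed by Zisserman *et al.* (1995). Jacobs (1992) determined when invariants exist in several domains and exhibited infinitely many non-accidental properties. Basri and Moses (1998) studied identification from class constraints, including linear classes. More recent algebraic work treats rational invariants of particular configurations (Christian, Derksen and Watkins, 2021) and the conditions under which two pinhole images coincide (Ottaviani and Thomas, 2026). We know of no earlier description of the invariants of a general class.

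We show that, for any smooth class and any rational imaging process, the images of each local reachability class are algebraic (Theorem 1). For point objects under weak perspective, $c$ constraints give at most $2c$ invariants (Theorem 2). The largest possible degree of the resulting varieties is $c^{\Theta(c)}$, however many points there are (Theorem 3 and Proposition 2). For one constraint we obtain an explicit classification (Theorem 4 and Proposition 5).

Several ideas come from other fields. Section 3 uses the standard accessibility arguments of control theory (Krener, 1974; Jurdjevic, 1997). Section 4 is a local, differentiable version of the argument by which Nadel (1991), Campana (1992), and Kollár, Miyaoka and Mori (1992) bounded the degree of Fano manifolds. In their setting the variety is algebraic from the start. Pirio and Trépreau (2013) proved algebraicity for certain analytic germs containing many rational curves. The classes of Theorem 4 are closely related to the coisotropic hypersurfaces of Gelfand, Kapranov and Zelevinsky (1994). Standard facts on degrees and Hilbert functions can be found in Harris (1992).

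Sections 2 and 3 give the definitions and the local partition. Section 4 proves algebraicity. Sections 5 and 6 treat classes with few constraints, and Section 7 summarizes the results. Three technical claims are proved in the Appendix.

## 2. Classes and recognition functions

A *class* is a finite-dimensional $C^\infty$ manifold $\mathcal C$ whose points are objects. The viewing conditions form an open subset $\Omega$ of a Euclidean space. The image of $x$ under the condition $\omega$ is $I(x,\omega)\in\mathbb R^M$.

**Definition 1.** The imaging is *rational of degree $\delta$* if $I=p/p_0$, where $p_0$ and the components of $p$ are polynomials in $\omega$ of degree at most $\delta$. Their coefficients are smooth functions of $x$, and $p_0$ does not vanish.

Rotations and unit vectors have rational parametrizations. The definition therefore covers weak perspective and perspective projection. It also covers the grey levels of surface patches under Lambertian shading, or Phong shading with an integer exponent, away from shadows and clipping.

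**Definition 2.** Let $\mathcal C'\times\Omega'\subset\mathcal C\times\Omega$. A *recognition function* is an arbitrary function $f$ of the image. It is *consistent* on $\mathcal C'\times\Omega'$ if, for each $x\in\mathcal C'$, the value $f(I(x,\omega))$ is the same for all $\omega\in\Omega'$.

Two objects are *reachable* if they are joined by a finite sequence of objects in which successive members share an image. Two images are *one step apart* if they are images of a common object. In both cases only objects in $\mathcal C'$ and conditions in $\Omega'$ are used.

## 3. Reachability partition

Consider two kinds of vector fields on $\mathcal C\times\Omega$. Fields tangent to the factor $\Omega$ keep the object fixed. Fields annihilated by $dI$ keep the image fixed. Let $\mathfrak L$ be the Lie algebra that they generate.

We call $(x,\omega)$ *regular* if the rank of $dI$, and the dimension of the space of values of $\mathfrak L$, are constant near it. Both numbers are bounded and lower semicontinuous, so the regular pairs form an open dense set. Let $k$ be the codimension of the space of values of $\mathfrak L$.

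**Proposition 1.** *A regular pair has arbitrarily small neighborhoods $\mathcal C'\times\Omega'$ with the following properties.*

*(a) The set $\mathcal Y=I(\mathcal C'\times\Omega')$ is a manifold. There are submersions $g:\mathcal C'\to\mathbb R^k$ and $F:\mathcal Y\to\mathbb R^k$ with $F(I(x,\omega))=g(x)$.*

*(b) The fibres $L_t=g^{-1}(t)$ are connected, and they are the reachability classes. The map $I$ is a submersion of $L_t\times\Omega'$ onto $Y_t=F^{-1}(t)$. Any two images in $Y_t$ are finitely many steps apart.*

*(c) For each $y_0\in Y_t$, the images within $d=\dim Y_t$ steps of $y_0$ contain a nonempty open subset of $Y_t$.*

**Proof:** By the Frobenius theorem there is a local submersion to $\mathbb R^k$ whose fibres are tangent to $\mathfrak L$. It is constant along both kinds of fields. It therefore has the form $g(x)$ on a product neighborhood, and the form $F\circ I$ on a smaller constant-rank chart for $I$. Inside this chart choose $\mathcal C'\times\Omega'$ so that $\Omega'$ is a ball and $g$ has connected fibres. This gives (a), and shows that reachable objects have the same value of $g$.

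On $L_t\times\Omega'=I^{-1}(Y_t)$, the two kinds of fields and their brackets span the tangent space. By the Chow–Rashevskii theorem, any two points are joined by finitely many of their integral curves. This gives (b).

For (c), suppose that $\Sigma\subset Y_t$ is a manifold of dimension $j<d$ whose points are within $j$ steps of $y_0$. We start with $\Sigma=\{y_0\}$. Fields of the second kind are tangent to $I^{-1}(\Sigma)$, but $\mathfrak L$ is not. Hence some $\partial/\partial\omega_i$ fails to be tangent to it at some point. Take a local section of $I$ over $\Sigma$ through that point, and vary $\omega_i$. The resulting images form a manifold of dimension $j+1$ within $j+1$ steps of $y_0$. □

Every consistent recognition function on this neighborhood is a function of $F$. We call $F$ the *complete invariant*, and $k$ the *number of invariants*.

## 4. The form of class-based recognition functions

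A consistent function has the same value on all the images of an object. A general polynomial does not, but we next show that its *order of vanishing* can change only by a limited amount.

For a polynomial $P$ with complex coefficients and a manifold $Y\subset\mathbb R^M$, let $\operatorname{ord}_yP$ be the order of vanishing of $P|_Y$ at $y$. It may be infinite.

**Claim 1.** *Let $I:L\times\Omega'\to Y$ be a submersion that is rational of degree $\delta$. Let $P$ have degree at most $e$. If $y$ and $y'$ are one step apart, then*
$$\operatorname{ord}_yP\le\operatorname{ord}_{y'}P+\delta e .$$

**Proof:** Write $y=I(x,\omega)$ and $y'=I(x,\omega')$, and put $u=p_0^{\,e}\,(P\circ I)$. Since $I$ is a submersion and $p_0\ne0$, the two orders are those of $u$ at $(x,\omega)$ and $(x,\omega')$.

The function $u$ is a polynomial of degree at most $\delta e$ in the viewing parameters, with coefficients that are smooth on $L$. Let $\mu$ be the least order of these coefficients at $x$. Then $\operatorname{ord}_{y'}P\ge\mu$, and we may assume that $\mu$ is finite.

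Some derivative of $u$ of order $\mu$ along $L$, evaluated at $x$, is a nonzero polynomial in the viewing parameters. This polynomial has a nonzero derivative of order at most $\delta e$ at $\omega$. Hence $\operatorname{ord}_yP\le\mu+\delta e$. □

A linear bound on orders of vanishing implies algebraicity. The following claim is proved in the Appendix.

**Claim 2.** *Let $Y\subset\mathbb R^M$ be a manifold of dimension $d$, and let $y_0\in Y$. Suppose that $\operatorname{ord}_{y_0}P\le\lambda\deg P$ for every polynomial $P$ that does not vanish identically on $Y$. Then the Zariski closure of $Y$ in $\mathbb C^M$ is irreducible, has dimension $d$, and has degree at most $\lambda^d$.*

**Theorem 1.** *Let the imaging be rational of degree $\delta$, and take a neighborhood of a regular pair as in Proposition 1. For each $t$, the Zariski closure $V_t$ of $Y_t$ is an irreducible variety of dimension $d=\dim Y_t$ and degree at most $(\delta d)^d$. It contains $I(x,\omega)$ for every $x\in L_t$ and every $\omega\in\Omega$. Every nonempty open subset of $Y_t$ is Zariski dense in $V_t$.*

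**Proof:** Let $P$ be nonzero at some point of $Y_t$. By Proposition 1(b) and Claim 1, it has finite order at every point of $Y_t$. It therefore vanishes on no open subset, which proves the last assertion.

Fix $y_0\in Y_t$. By Proposition 1(c), $P$ is nonzero at some image within $d$ steps of $y_0$. Claim 1 gives $\operatorname{ord}_{y_0}P\le\delta d\deg P$, so Claim 2 applies.

Finally, if $P$ vanishes on $Y_t$ and $x\in L_t$, then the rational function $P(I(x,\cdot))$ vanishes on $\Omega'$. It therefore vanishes on all of $\Omega$. □

**Corollary.** *On such a neighborhood, a non-constant consistent recognition function exists if and only if $\mathcal Y$ can be partitioned into more than one submanifold so that:*

1. *each submanifold lies in an algebraic variety of its own dimension;*
2. *the images of each object lie in a single submanifold.*

Indeed, Theorem 1 supplies the partition when $k>0$. Conversely, the part that contains an image is a consistent name for it.

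All classes with invariants therefore arise locally from one construction. Choose a family of algebraic properties that exclude one another on the images concerned, and choose any class whose objects each have one of them in all views. The choice of the family and of the objects may be non-algebraic, but the properties themselves may not.

## 5. Classes defined by few constraints

The bound in Theorem 1 grows with the size of the image. We now show that for point objects under weak perspective, only the number of constraints matters.

An object is a matrix $X\in\mathbb R^{n\times3}$ whose rows are its points. A pose $\omega$ acts by
$$X\cdot\omega=sXR+\mathbf 1\tau^T,$$
where $s>0$, $R$ is a rotation, and $\mathbf 1=(1,\dots,1)^T$. The image is $I(X,\omega)=\pi(X\cdot\omega)$, where $\pi$ deletes the third column. A scaled rotation is a quadratic function of a quaternion, so $\delta=2$.

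A *class with $c$ constraints* is a smooth submanifold $\mathcal C\subset\mathbb R^{n\times3}$ of codimension $c$ that is closed under changes of pose. By this closure we may take the regular pair to be $(X_0,\mathrm{id})$. We shrink its neighborhood when necessary, and write $L$ and $Y$ for a reachability class and its images. Then $g=F\circ\pi$, small changes of pose preserve $L$, and $\pi:L\to Y$ is a submersion.

Write $w\otimes v=wv^T$. Adding $w\otimes v$ to $X$ moves the points along the direction $v$, and leaves the image from that direction unchanged. Define
$$K_X(v)=\{w\in\mathbb R^n: w\otimes v\in T_X\mathcal C\}.$$
By regularity and closure under rotations, this space has a constant codimension $r\le c$ for $X$ near $X_0$ and $v$ near $e_3$. Since $g$ can be computed from the image in each of these directions,
$$K_X(v)\otimes v\subset T_XL. \tag{1}$$

We shall also use the following fact.

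(∗) *A submanifold $\Sigma$ of $L$ that is everywhere tangent to the changes of pose and to $K_X(e_3)\otimes e_3$ is open in $L$.*

To see this, note that both kinds of fields of Section 3 are tangent to $\{(X,\omega):X\cdot\omega\in\Sigma\}$. This manifold must then have the full dimension of $L\times\Omega'$.

### 5.1. The number of invariants

**Theorem 2.** *Under weak perspective, a class with $c$ constraints has $k\le2c$ invariants near any regular pair. If $k=2c>0$, each $L_t$ is an open subset of*
$$\{X:\ a^TX=0\ \text{ for all } a\in A_t\},$$
*where $A_t\subset\mathbf 1^\perp$ is a subspace of dimension $c$.*

Equality is attained by objects in which $c+3$ given points are coplanar. The proof uses the following claim from the Appendix.

**Claim 3.** *Suppose that on $L$ the space $K_X(v)=K_X$ does not depend on $v$. Suppose also that for each nonvanishing local section $a$ of $K_X^\perp$ there are smooth, pointwise independent vectors $b_1,b_2\in\mathbb R^3$ such that $a\otimes b_1$ and $a\otimes b_2$ are normal to $L$. Then, near each of its points $X$, the manifold $L$ contains the affine space $X+K_X\otimes\mathbb R^3$, and $K$ is constant on this space.*

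**Proof of Theorem 2:** Choose independent directions $v_1,v_2,v_3$ near $e_3$. By (1), $T_XL$ contains the direct sum of the three spaces $K_X(v_i)\otimes v_i$. Since $L$ has codimension $c+k$,
$$c+k\le3r\le3c. \tag{2}$$

If $k=2c$, then $r=c$ and $T_XL$ equals this direct sum. Let $v=\sum\alpha_iv_i$ be near $e_3$, with all $\alpha_i\ne0$. Then (1) gives $K_X(v)\subset K_X(v_i)$ for each $i$. These spaces have the same dimension, so they are all equal to one space $K_X$, and $T_XL=K_X\otimes\mathbb R^3$.

By Claim 3, the connected manifold $L$ is open in an affine space $X+K\otimes\mathbb R^3$. Scaling and translation are tangent to $L$, so $K$ contains $\mathbf 1$ and the columns of $X$. Take $A_t=K^\perp$. □

### 5.2. The degree of the invariants

**Theorem 3.** *Under weak perspective, for any $n$ and any class with $c$ constraints, the varieties $V_t$ of Theorem 1 have degree at most*
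$$(4c+8)^{14c+18}.$$

The idea is to cut the class down to objects that have, in effect, only $O(c)$ points. The cut must preserve both reachability and the degree. For a subspace $U\subset\mathbb R^n$, let $U^3$ and $U^2$ denote the objects and the images whose columns lie in $U$. The next claim, proved in the Appendix, shows that a suitable cut preserves reachability.

**Claim 4.** *Let $X_0\in L$ and $y_0=\pi(X_0)$. There are arbitrarily small neighborhoods $Y^0$ of $y_0$ in $Y$ for which the following holds. There is a subspace $U_0$ of dimension at most $3c+7$, containing the columns of $y_0$, such that for every subspace $U\supset U_0$:*

*(a) $Y^0$ is transverse to $U^2$. There are neighborhoods $B$ of $X_0$ in $L$ and $\Omega''$ of the identity such that $I:(B\cap U^3)\times\Omega''\to Y^0\cap U^2$ is a submersion.*

*(b) Let $Y_U$ be the component of $y_0$ in $Y^0\cap U^2$. Using only the objects and poses in (a), a nonempty open subset of $Y_U$ lies within $2c+4$ steps of $y_0$.*

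**Proof of Theorem 3:** Write $V=V_t$. The fibres of $\pi|_L$ have dimension $n-r$. The codimension of $V$ is therefore $\kappa=c+k-r$, and $\kappa\le2c$ by (2).

By Bertini's theorem, a general affine subspace $A\subset\mathbb C^{2n}$ of dimension $\kappa+1$ meets $V$ in an irreducible curve $\Gamma$ with $\deg\Gamma=\deg V$. By Theorem 1, the smooth points of $V$ are dense in $Y$. The real subspaces that meet $\pi(L)$ transversally at such a point form a nonempty open set, so they include a general $A$.

Fix such an $A$, let $y_0$ be the point of intersection, and choose $X_0\in L$ above it. Near $y_0$, the manifold $Y$ coincides with the real locus of $V$, and is therefore analytic. Apply Claim 4 with $Y^0$ inside this analytic part.

Enlarge $U_0$ by the columns of $\kappa+1$ matrices that span the directions of $A$. We obtain a subspace $U$ such that the real points of $A$ lie in $U^2$, and
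$$\dim U\le3c+7+2(\kappa+1)\le7c+9 .$$

The manifold $Y_U$ is connected and analytic. A polynomial $P$ that does not vanish identically on it is therefore nonzero somewhere in the open set of Claim 4(b). Applying Claim 1 to the submersion of Claim 4(a), we find that the order of $P|_{Y_U}$ at $y_0$ is at most $2(2c+4)\deg P$. By Claim 2, the Zariski closure $V_U$ of $Y_U$ satisfies
$$\deg V_U\le(4c+8)^{2\dim U}\le(4c+8)^{14c+18}.$$

The arc of $A\cap Y$ through $y_0$ lies in $Y_U$, and is Zariski dense in $\Gamma$. Hence
$$\Gamma\subset V_U\cap A\subset V\cap A=\Gamma .$$
Bézout's inequality now gives $\deg V=\deg\Gamma\le\deg V_U$. □

### 5.3. Invariants of high degree

We next show that Theorem 3 is sharp up to a constant factor in the exponent.

**Proposition 2.** *For every $h\ge2$ and $n\ge h^2+5$, there is a class with at most $h^2$ constraints and a regular pair at which $k=1$ and $\deg V_t\ge(h/6)^{h^2}$.*

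Taking $h=\lfloor\sqrt c\rfloor$ gives degree at least $c^{(1/2-o(1))c}$ with at most $c$ constraints.

**Proof:** Put $m=h^2+1$. Let the $m$ coordinates of $\psi:\mathbb R^{h\times h}\to\mathbb R^m$ be general linear combinations of the minors of all orders.

The minors are the Plücker coordinates of the Grassmannian of $h$-planes in $\mathbb C^{2h}$. For general coefficients, $(1:\psi)$ has no base points on this Grassmannian and is generically one-to-one. The Zariski closure $Z$ of the image of $\psi$ is therefore a hypersurface with the degree of the Grassmannian. By the hook formula,
$$\deg Z\ge\frac{(h^2)!}{(2h)^{h^2}}\ge(h/6)^{h^2}.$$
Every minor is an affine function along a line whose direction has rank one. Hence
$$\psi(A+\alpha B)=\psi(A)+\alpha\,d\psi_A(B)\qquad\text{when }\operatorname{rank}B=1. \tag{3}$$

*The class.* Use four points of the object as an affine frame. Let $x,y,z\in\mathbb R^m$ be the affine coordinates of the next $m$ points. Any further points are free. Choose $A_0$ where $d\psi$ is injective, and a vector $u$ transverse to its range. The class consists of the objects with
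$$x=\psi(A)+tu,\qquad z=d\psi_A(B),\qquad y\ \text{arbitrary},$$
where $A$ is near $A_0$, $t$ is near zero, and $B$ is near a fixed rank-one matrix and has rank one. It has $m-(2h-1)\le h^2$ constraints.

*Its images.* In the image, use the first three points as an affine frame. If the fourth has coordinates $(\alpha,\beta)$, the next $m$ have coordinates $(x+\alpha z,\,y+\beta z)$ (Jacobs, 1992). By (3),
$$x+\alpha z=\psi(A+\alpha B)+tu\in Z+tu .$$
Choose a regular pair with $\alpha$ near zero. The images near it fill an open set, and each of them determines $t$.

*There is no other invariant.* Let $\gamma$ be a component of $g$. By (1), it is unchanged by small affine transformations of the object and by motions of the free points. It is thus locally a function of $(A,B,y,t)$.

The image is unchanged if we vary $B$ in a tangent direction $B'$ while keeping $t$, $A+\alpha B$ and $y+\beta z$ fixed. Therefore
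$$\partial_B\gamma(B')-\alpha\,\partial_A\gamma(B')-\beta\,\partial_y\gamma\big(d\psi_{A+\alpha B}(B')\big)=0$$
for an open set of $(\alpha,\beta)$. The three terms must vanish separately.

The first shows that $\gamma$ does not depend on $B$. As $B$ varies, the directions $B'$ span all matrices, so $\gamma$ does not depend on $A$. As $A$ also varies, the vectors $d\psi_{A+\alpha B}(B')$ span $\mathbb R^m$, since $Z$ is not a hyperplane. Hence $\gamma$ does not depend on $y$, and $k=1$.

*The degree.* It follows that $V_t$ is a hypersurface, invariant under affine maps of the image plane. Restrict its equation to images whose first three points are $(0,0),(1,0),(0,1)$. By the invariance, the restriction is not identically zero. It vanishes whenever the first coordinates of the $m$ points lie in $Z+tu$. Its degree is therefore at least $\deg Z$. □

## 6. The largest classes

We now consider classes with a single constraint, which are the largest proper smooth classes.

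### 6.1. Weak perspective

We begin with a test, valid for any $c\ge1$, that uses only the first derivatives of the constraints at one object.

**Proposition 3.** *Let $\nu_1,\dots,\nu_c\in\mathbb R^{n\times3}$ span the normal space of $\mathcal C$ at some $X\in\mathcal C'$. Regard the $c\times c$ minors of $(\nu_1v,\dots,\nu_cv)$ as polynomials in $v$. If their greatest common divisor is $1$, then $k=0$.*

**Proof:** Let $\eta$ be normal to $L$ at $X$. The space $K_X(v)$ is the orthogonal complement of the vectors $\nu_iv$. By (1), $\eta v=\sum\lambda_i(v)\nu_iv$ for general $v$ near $e_3$.

By Cramer's rule, each $\lambda_i$ is rational and homogeneous of degree zero, and its denominator divides every minor. It is therefore constant. Thus $\eta$ is normal to $\mathcal C$, and $k=0$. □

**Theorem 4.** *Under weak perspective, a class with one constraint has either $k=0$ or $k=2$ near each regular pair. In the second case its reachability classes are open subsets of the spaces*
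$$\{X:\ a(t)^TX=0\},$$
*where $t\mapsto[a(t)]$ is an immersed surface in the projective space of $\mathbf 1^\perp$. Conversely, every such surface defines, locally, a class with one constraint and two invariants.*

**Proof:** Suppose that $k>0$. By (2), $r=1$. By Proposition 3, the normal to $\mathcal C$ has rank one, say $\nu=a\otimes b$. Hence $K_X(v)=a^\perp$. By (1), the normal space of $L$ lies in $a\otimes\mathbb R^3$, and its dimension is $1+k\ge2$. Claim 3 therefore shows that $L$ locally contains $X+a^\perp\otimes\mathbb R^3$, with $[a]$ constant on this space.

The normal $\nu$ is orthogonal to the changes of pose. Translations give $a^T\mathbf 1=0$. Rotations and scaling give $a^TXSb=0$ whenever $S$ is skew-symmetric or scalar. The vectors $Sb$ span $\mathbb R^3$, so $a^TX=0$.

The space above is thus $a^\perp\otimes\mathbb R^3$, and it is tangent to the changes of pose. By (∗) it is locally all of $L$. Its codimension is three, so $k=2$.

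Now differentiate $a(t)^TX=0$ along $\mathcal C$. If $\dot a$ is proportional to $a$, then $a^T\dot X=0$, so $\dot X$ is tangent to $L$ and $\dot t=0$. The surface is therefore immersed.

For the converse, let $\Pi_a$ be the three-dimensional subspace spanned by $a(t)$ and its two derivatives. Call an image $y$ *nondegenerate for $a$* if $a^Ty=0$ and the map $y^T:\Pi_a\to\mathbb R^2$ has rank two. Near such an image, the two equations $a(t)^Ty=0$ define $t$ as a submersive function of $y$. The equation for the third column of $X$ is then a single constraint, and $t$ gives two invariants. □

If the surface lies in a projective plane, the constraint says that three fixed combinations of the points, each with coefficient sum zero, are linearly dependent. Equivalently, four fixed affine combinations of the points are coplanar. Among connected analytic surfaces, only this case survives when all nondegenerate views must be recognized.

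**Proposition 4.** *Let $\Sigma$ be a connected analytic surface in the projective space of $\mathbf 1^\perp$ that does not lie in a plane. Suppose that, for each $a\in\Sigma$ and each $X$ with $a^TX=0$, the function $f$ is constant on the images of $X$ that are nondegenerate for $a$. Then $f$ is constant on all nondegenerate images.*

**Proof:** Fix $a$, and let $(w_1,w_2)$ and $(w_1',w_2')$ be nondegenerate for $a$. For general $u,u'\in a^\perp$, all the images in the sequence
$$(w_1,w_2),\ (w_1,u),\ (u',u),\ (u',w_2'),\ (w_1',w_2')$$
are nondegenerate. Successive images are perpendicular views of one object with columns in $a^\perp$. Thus $f$ has a single value $\varphi(a)$ on the images that are nondegenerate for $a$.

If $a'\notin\Pi_a$ and $a\notin\Pi_{a'}$, a general image with columns orthogonal to $a$ and $a'$ is nondegenerate for both. Hence $\varphi(a)=\varphi(a')$.

For fixed $a$, each of these two conditions holds on an open dense set of $a'$, or else fails identically. If the first fails identically, $\Sigma$ lies in a plane. If the second does, $\Sigma$ is locally a cone with vertex $a$. Being smooth at $a$, it again lies in a plane. Any two points of $\Sigma$ therefore have a common partner $a'$, and $\varphi$ is constant. □

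### 6.2. Perspective

Under perspective, the viewing condition is a rigid motion, and the image is the central projection of the moved points. Five coplanar points are defined by two constraints and have projective invariants. One constraint is never enough.

**Proposition 5.** *Under perspective projection, a smooth class of point objects that has codimension one and is closed under rigid motions has $k=0$ at every regular pair.*

**Proof:** Suppose that $k>0$. At an object with points $\mathbf p_i$, let $\nu=(\nu_i)$ be normal to $\mathcal C$. Let $\eta=(\eta_i)$ be a normal to $L$ that is independent of $\nu$. For a camera centre $\mathbf o$, put
$$\alpha_i(\mathbf o)=\eta_i\cdot(\mathbf p_i-\mathbf o),\qquad \beta_i(\mathbf o)=\nu_i\cdot(\mathbf p_i-\mathbf o).$$
For an open set of centres, every motion of the points along their lines of sight that is tangent to $\mathcal C$ is tangent to $L$. Hence $\alpha_i\beta_j=\alpha_j\beta_i$ identically in $\mathbf o$.

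Choose $j$ with $\nu_j\ne0$. If $\alpha_j$ were a constant multiple of $\beta_j$, then $\eta$ would be a multiple of $\nu$. The two polynomials are therefore coprime. It follows that $\beta_i=\lambda_i\beta_j$ and $\alpha_i=\lambda_i\alpha_j$ for constants $\lambda_i$. Every $\mathbf p_i$ with $\lambda_i\ne0$ lies on the line $\alpha_j=\beta_j=0$, which is perpendicular to $\nu_j$.

Closure under translations and rotations gives $\sum\lambda_i=0$ and $(\sum\lambda_i\mathbf p_i)\times\nu_j=0$. The vector $\sum\lambda_i\mathbf p_i$ is parallel to the line, so it must vanish. Since $\lambda_j=1$, either two of the points coincide or three are collinear.

This holds at every object of an open subset of $\mathcal C$. But such objects form a set of codimension at least two, which is a contradiction. □

## 7. Summary and Discussion

Table 1 collects the results. All entries refer to smooth classes near regular pairs.

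*Table 1.* The invariants of a class.

| Imaging and class | Number of invariants | Images with one name |
|---|---|---|
| Any rational imaging, any class | Codimension of $\mathfrak L$ | A piece of an irreducible algebraic variety |
| Weak perspective, $c$ constraints | At most $2c$, and this is attained | Largest possible degree $c^{\Theta(c)}$, for all large $n$ |
| Weak perspective, one constraint | 0 or 2 | One affine dependency, when $k=2$ |
| Perspective, one constraint | 0 | No distinction is possible |

The class-based level appears at first to offer unlimited freedom, since a class can be described by arbitrary smooth functions. That freedom does not pass to the reachability partition. A system that learns an exact complete invariant for such a class has, locally, learned a family of algebraic non-accidental properties. Under weak perspective, their number and degree are controlled by the number of constraints alone. Adding points, or making the constraints more intricate, cannot take them past these bounds.

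Several questions remain. Our classification is explicit only for one constraint, and the constant in the exponent of the degree bound is not determined. We have proved a bound independent of $n$ only for weak perspective. Proposition 4 shows that local invariants need not extend to all nondegenerate views, and we have no general criterion for when they do. Approximate invariants, occlusion, and unknown correspondence are outside the scope of these results.

## Appendix: Proofs of Claims 2–4

**Proof of Claim 2:** A polynomial that does not vanish identically on $Y$ has a nonzero Taylor series along $Y$ at $y_0$. A product of nonzero Taylor series is nonzero. The ideal of $Y$ is therefore prime, and its Zariski closure $V$ is irreducible.

Consider polynomials of degree at most $e$, modulo this ideal. The map that takes their Taylor expansion at $y_0$ up to order $\lambda e$ is injective. The Hilbert function of $V$ thus satisfies
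$$H_V(e)\le\binom{\lfloor\lambda e\rfloor+d}{d}=(1+o(1))\frac{\lambda^de^d}{d!}.$$
On the other hand,
$$H_V(e)\sim\frac{\deg V\cdot e^{\dim V}}{(\dim V)!}.$$
Also $\dim V\ge d$, since the real locus of $V$ contains a manifold of dimension $d$. It follows that $\dim V=d$ and $\deg V\le\lambda^d$. □

**Proof of Claim 3:** By (1), the distribution $D_X=K_X\otimes\mathbb R^3$ is tangent to $L$. For $b=b_1,b_2$, the one-form $a^T(dX)b$ vanishes on $L$, and so does its exterior derivative.

Evaluate this derivative on $Z=w\otimes v$ and $Z'=w'\otimes v'$ in $D_X$. The terms containing derivatives of $b$ vanish, because $a^TZ=a^TZ'=0$. What remains is
$$(\partial_Za\cdot w')(v'\cdot b)=(\partial_{Z'}a\cdot w)(v\cdot b),\qquad b=b_1,b_2 .$$

Suppose that $v$ has a nonzero projection on the plane of $b_1,b_2$. Choose $v'$ with an independent projection. Then $\partial_Za\cdot w'=0$ for all $w'\in K_X$. By linearity, the same holds for all $Z\in D_X$.

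Thus $K^\perp$, and hence $K$, is constant along curves tangent to $D$. Extend any $Z\in D_X$ to a vector field by projecting it orthogonally onto $D$. The integral curve of this field through $X$ has constant velocity $Z$. It is therefore a straight segment in $L$, along which $K$ is constant. □

**Proof of Claim 4:** Put $K_0=K_{X_0}(e_3)$ and $W=K_0^\perp$, so that $\dim W=r$. Choose a small neighborhood $B^+$ of $X_0$ in $L$ such that
$$K_X(v)\oplus W=\mathbb R^n$$
for all $X\in B^+$ and all $v$ near $e_3$. Put $Y^0=\pi(B^+)$, and choose $B$ and $\Omega''$ with $B\cdot\Omega''\subset B^+$. Fix independent directions $v_1,v_2,v_3$ near $e_3$, each of which is the viewing direction of a pose in $\Omega''$.

*Part (a).* Let $U$ contain $W$ and $\mathbf 1$. By (1), for each $X\in B^+$ the space $T_XL$ maps onto $(\mathbb R^n/U)\otimes\mathbb R^3$. Hence $B^+$ is transverse to $U^3$, and $Y^0$ is transverse to $U^2$.

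At $X\in B^+\cap U^3$, any tangent vector to $Y^0\cap U^2$ lifts to $T_XL$. The third column of the lift can be moved into $U$ by adding an element of $K_X(e_3)$. Thus $\pi$ is a submersion between the two intersections. Changes of pose preserve $U^3$, and (a) follows.

*Part (b).* For $w\in K_0$ and $v$ near $e_3$, define a vector field on $B^+$ by
$$\xi_{w,v}(X)=w'\otimes v,$$
where $w'$ is the unique element of $K_X(v)$ congruent to $w$ modulo $W$. Its flow preserves the image from the direction $v$. Modulo $W\otimes\mathbb R^3$, its time-one flow adds $w\otimes v$.

Starting at $X_0$, apply in turn the time-one flows of $\xi_{w_1,v_1}$, $\xi_{w_2,v_2}$ and $\xi_{w_3,v_3}$. The endpoint, as a function of $(w_1,w_2,w_3)\in K_0^3$, is an immersion near zero. Its image has codimension
$$j=3r-c-k\le2c$$
in $L$.

As long as the image has positive codimension, (∗) provides a field that fails to be tangent to it at some point. This is either a field $\xi_{w,e_3}$ or an infinitesimal change of pose, and we normalize it to have bounded size. Append its flow, with the flow time as a new parameter. Near the corresponding parameter value we obtain an immersion of one more dimension.

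After $j$ additions we have a map
$$\Phi(w_1,w_2,w_3,\tau_1,\dots,\tau_j)$$
that is a local diffeomorphism to $L$ near some parameter value $\theta^*$. Each choice can be made arbitrarily close to the previous one. We may therefore assume that $\theta^*$ lies in a ball about zero on which all the intermediate objects stay in $B$, and all the appended poses lie in $\Omega''$.

Let $U_0$ be spanned by $\mathbf 1$, the columns of $X_0$, the space $W$, the three vectors $w_i$ of $\theta^*$, and the at most $j$ vectors $w$ used in the appended fields. Then
$$\dim U_0\le1+3+r+3+j\le3c+7 .$$

Let $U\supset U_0$. Modulo $U^3$, the initial object vanishes, and translations and the appended fields $\xi_{w,e_3}$ act trivially. Hence
$$\Phi\equiv\Big(\sum_{i=1}^3w_i\otimes v_i\Big)Q\pmod{U^3},$$
where $Q$ is the product of the appended scaled rotations. Since the $v_i$ are independent, $\Phi$ lies in $U^3$ exactly when all three $w_i$ lie in $U$. In that case all the intermediate objects also lie in $U^3$.

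Parameters near $\theta^*$ with all $w_i\in U$ therefore give a nonempty open subset of $B\cap U^3$. Scaling the parameters to zero connects this subset to $X_0$ inside $B\cap U^3$. Its image under $\pi$ is thus an open subset of $Y_U$.

Each of its points is obtained through a sequence of $j+4\le2c+4$ objects, in which successive objects share an image. It is therefore within $2c+4$ steps of $y_0$. □
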